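# Sharp Barrier Orders for Differentiability of the Central Path in State Constrained Control Problems with Smooth States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Lipschitz continuity of the central path can be improved for strongly convex linear-quadratic problems with a pointwise state bound on a compact set $Q\subset\mathbb R^d$. We assume a Slater point, no control constraints, smoothness of the states and the bound in the interior of $Q$, and no contact on $\partial Q$. For a barrier of order $q\ge1$, the path is differentiable for all such problems if and only if $q\ge d/2-1/4$. It has one-sided derivatives for all such problems if and only if $q>d/2-1/2$. For $d/2-1/4\le q<d/2$ and linearly independent contact constraints, the optimal Hölder order is $2/(d-2q)$. Each of these limits is realized in Neumann boundary control. In particular, the logarithmic central path of a three-dimensional problem with $C^\infty$ data can fail to have one-sided derivatives.

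**Key words.** interior point methods in function space, state constraints, central path, directional differentiability

**AMS subject classifications.** 90C51, 90C31, 49K40

## 1. Introduction

Path-following methods with tangential or higher order predictors presuppose that the central path has derivatives with respect to the barrier parameter $\mu$. For control constraints these come from the implicit function theorem [17, 18]. For state constraints, Schiela [14] observed that a barrier minimizer may touch the bound, so that its optimality system contains a measure. He proved that the path is nevertheless locally Lipschitz continuous, for barrier functions of every order $q\ge1$ [14, Theorem 6.5]. We ask whether more is true.

The later work known to us avoids contact. This is done by choosing a high order [14, section 7], [15], by smoothing the constraint [11], or by working with strictly feasible inexact minimizers [2]. For smooth states, [14, Lemma 7.1] excludes interior contact if $q\ge d/2$. Below this order we know of no result that improves on Lipschitz continuity or shows it to be optimal.

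We settle the question for linear-quadratic problems without control constraints whose states and bound are smooth inside the constraint set, provided there is no contact on the boundary of that set. Boundary control with interior state constraints is the main example. There are four regimes.

| Order $q\ge 1$ | Always true | Can occur |
|---|---|---|
| $q\ge \frac d2$ | $C^\infty$ (known) | |
| $\frac d2-\frac14\le q<\frac d2$ | differentiable; Hölder order $\frac2{d-2q}$ if the contact constraints are independent | no higher Hölder order |
| $\frac d2-\frac12<q<\frac d2-\frac14$ | one-sided derivatives | a kink |
| $q\le\frac d2-\frac12$ | locally Lipschitz (known) | no one-sided derivative |

The transition at $d/2-1/4$ is abrupt. For $d=3$ and a single contact point, the order $q=5/4$ guarantees a Lipschitz continuous third derivative, whereas every smaller order admits a kink.

Several ingredients are classical. Singular parts like those in [14] occur in entropy minimization [5]. Metric projections without directional derivatives were constructed by Kruskal [12] and Shapiro [16], and we borrow their idea of a curvature that oscillates between scales. In our case the oscillation has to come from a $C^\infty$ bound and survive both the barrier integral and infinitely many control directions. The irregular central paths in [3, 8] concern the limit $\mu\to0$, whereas ours are irregular at positive $\mu$. We also use second order difference quotients [13], the curvature term of semi-infinite programming [4, 10], and o-minimality, which was applied to finite-dimensional central paths in [9]. The expansion in Lemma 4.4 is of the kind used to compute critical exponents of the ideal Bose gas [19].

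## 2. State constrained problems with smooth states

**2.1. Setting.** After elimination of the state, our problem reads
$$\min_{u\in U}j(u)\quad\text{s.t.}\quad Z(u):=Su-\underline y\ge0\ \text{ on }Q. \tag{2.1}$$

*Assumption 2.1.*

- (i) $Q\subset\mathbb R^d$ is the closure of a bounded open set, and $U$ is an $L_2$-space over a finite measure, for example $U=\mathbb R^n$.
- (ii) $S:U\to C(Q)$ is linear and continuous, and $\underline y\in C(Q)$. The bound $\underline y$ and all states $Su$ are $C^\infty$ in $\operatorname{int}Q$.
- (iii) $j$ is continuous, quadratic, and strongly convex.
- (iv) There is $\breve u\in U$ with $Z(\breve u)>0$ on $Q$.

We use $j''$ as the inner product of $U$. Then $j(u)=\frac12\|u-u_d\|^2$ up to a constant, and the adjoint $S^*$ maps measures on $Q$ into $U$.

By the closed graph theorem, $S$ is continuous into $C^k$ on compact subsets of $\operatorname{int}Q$, for every $k$. Hence $e(t):=S^*\delta_t$ is a smooth $U$-valued function on $\operatorname{int}Q$. Moreover, weak convergence of controls implies convergence of the states pointwise on $Q$ and in $C^k_{\rm loc}(\operatorname{int}Q)$.

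We write $t=(t',t_d)$ for points of $\mathbb R^d$, $\nabla'$ for the gradient in $t'$, and $a_\pm=\max\{\pm a,0\}$. The Hölder class of order $r=k+\gamma$, with $k\in\mathbb N_0$ and $0<\gamma\le1$, is $C_H^r:=C^{k,\gamma}$.

**2.2. Barrier problems.** Let $l(z)=-\ln z$ for $q=1$ and $l(z)=z^{1-q}/(q-1)$ for $q>1$, with $l(z)=\infty$ for $z\le0$. Set
$$b(z):=\int_Ql(z)\,dt,\qquad \sigma:=\frac d2-q .$$
The central path consists of the minimizers $u(\mu)$ of $j(u)+\mu^qb(Z(u))$. We mostly parametrize it by $\lambda=\mu^{-q}$ and write $u_\lambda$. This does not affect its regularity.

We use [14, Proposition 4.6, Theorems 5.2 and 5.4], with $A=I$ and $B=S$, in the following form. The minimizer exists. Further, $u=u_\lambda$ if and only if $Z(u)\ge0$, $Z(u)^{-q}\in L_1(Q)$, and
$$\lambda(u-u_d)=S^*\big(Z(u)^{-q}+m\big) \tag{2.2}$$
for a measure $m\ge0$ on the zero set of $Z(u)$. For any such $Z(u)$ and $m$, the negative of the right-hand side is a subgradient of $b\circ Z$ at $u$.

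We study the path near a fixed $\mu_0>0$ and abbreviate
$$\lambda_0=\mu_0^{-q},\quad u_0=u(\mu_0),\quad z=Z(u_0),\quad g=u_0-u_d,\quad Q_F=\{t\in Q:z(t)=0\}.$$
We fix a corresponding measure $m$. As in [14, Lemma 7.1], we require
$$Q_F\cap\partial Q=\emptyset. \tag{2.3}$$
If $Q_F=\emptyset$, the implicit function theorem applies to (2.2), and the path is $C^\infty$ near $\mu_0$.

**2.3. A boundary control problem.** Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain containing $Q:=\{|t|\le2\}$. Fix any $\alpha>0$ and $y_d\in L_2(\Omega)$, for instance $y_d=0$. For $u\in U:=L_2(\partial\Omega)$ consider
$$-\Delta y+y=0\ \text{ in }\Omega,\quad \partial_ny=u\ \text{ on }\partial\Omega,\qquad j(u)=\tfrac12\|y-y_d\|^2_{L_2(\Omega)}+\tfrac\alpha2\|u\|^2_{L_2(\partial\Omega)}, \tag{2.4}$$
and set $Su=y|_Q$. The states are real analytic in $\Omega$, and every solution of $\Delta y=y$ on $\mathbb R^d$ is a state. Since $\cosh t_1$ is a positive state, Assumption 2.1 holds for every $\underline y\in C^\infty(Q)$.

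**2.4. Outline.** Section 3 classifies contact points and characterizes difference quotients of the path. Section 4 contains the positive results, and section 5 shows that they are sharp. Assumption 2.1 and (2.3) are in force throughout sections 3 and 4.

## 3. Contact points and difference quotients

**3.1. Contact points.** Integrability of $z^{-q}$ limits how flat $z$ can be at a zero. Both thresholds originate here.

**Lemma 3.1.** *If $Q_F\neq\emptyset$, then $\sigma>0$. If $\sigma<1/2$, then $Q_F$ is a finite set $\{t^1,\dots,t^n\}$, and there are smooth charts $\Phi_i$ with $\Phi_i(0)=t^i$ and integers $k_i\ge1$ such that*
$$z(\Phi_i(\xi))=z_i(\xi):=|\xi'|^2+\xi_d^{2k_i}. \tag{3.1}$$
*If $\sigma\le1/4$, then all $k_i=1$.*

*Proof.* Let $c$ be the corank of the Hessian of $z$ at a zero. By the splitting lemma [1] there are smooth coordinates $(\eta,\zeta)\in\mathbb R^{d-c}\times\mathbb R^c$ in which $z=|\eta|^2+f(\zeta)$ with $f=O(|\zeta|^3)$. Since $f\ge0$, we even have $f=O(|\zeta|^4)$.

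Suppose that $f=O(|\zeta|^{2k})$. Then $\{z\le\varepsilon\}$ has measure at least a positive multiple of $\varepsilon^{(d-c)/2+c/(2k)}$. This measure is $o(\varepsilon^q)$ because $z^{-q}\in L_1$. Therefore
$$\sigma>c\Big(\frac12-\frac1{2k}\Big).$$
For $k=2$ we get $\sigma>c/4$. Thus $\sigma>0$, $c=0$ if $\sigma\le1/4$, and $c\le1$ if $\sigma<1/2$.

If $c=1$ and $\sigma<1/2$, the inequality also bounds $k$. Then $f$ vanishes to finite even order, and a change of the variable $\zeta$ gives (3.1). The zeros are therefore isolated, and the compact set $Q_F$ is finite. ∎

**3.2. Difference quotients.** Let $D(z,w):=l(z+w)-l(z)-l'(z)w\in[0,\infty]$. For $\tau>0$ and $v\in C(Q)$ define
$$R_\tau(v):=\frac1{\tau^2}\int_QD(z,\tau v)\,dt+\frac1\tau\int v\,dm,\qquad H(v):=\frac12\int_Ql''(z)v^2\,dt .$$
The functional $R_\tau$ is convex and lower semicontinuous. If $R_\tau(v)<\infty$, then $z+\tau v\ge0$ on $Q$, and so $v\ge0$ on $Q_F$. Hence both summands of $R_\tau(v)$ are nonnegative. Let $h^\pm_\tau$ be the minimizer of
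$$G^\pm_\tau(h):=\frac{\lambda_0}2\|h\|^2\pm\langle g,h\rangle+R_\tau(Sh). \tag{3.2}$$
Since $G_\tau^\pm(0)=0$, we have $\|h^\pm_\tau\|\le2\|g\|/\lambda_0$, and $R_\tau(Sh^\pm_\tau)$ is bounded.

**Lemma 3.2.** *For either sign, $(u_{\lambda_0\pm\tau}-u_0)/\tau-h^\pm_\tau\to0$ as $\tau\downarrow0$. If $j(u_\lambda)$ has a one-sided derivative at $\lambda_0$ on the corresponding side, then $\min G^\pm_\tau$ converges.*

*Proof.* Let $W(\lambda)=\min_u\big(\lambda j(u)+b(Z(u))\big)$. By (2.2),
$$(\lambda_0\pm\tau)j(u_0+\tau h)+b(z+\tau Sh)=W(\lambda_0)\pm\tau j(u_0)+\tau^2\Big(G_\tau^\pm(h)\pm\frac\tau2\|h\|^2\Big).$$
The difference quotient minimizes the last bracket. It is therefore bounded and minimizes $G^\pm_\tau$ up to $O(\tau)$. Strong convexity gives the first claim. We also obtain
$$W(\lambda_0\pm\tau)=W(\lambda_0)\pm\tau j(u_0)+\tau^2\min G_\tau^\pm+O(\tau^3).$$
The concave function $W$ has the continuous supergradient $j(u_\lambda)$, so $W'(\lambda)=j(u_\lambda)$. This gives the second claim. ∎

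**Lemma 3.3.** *Let $\tau\to0$ along a sequence.*

- (i) *If $v_\tau\to v$ pointwise, then $\liminf\tau^{-2}\int_QD(z,\tau v_\tau)\,dt\ge H(v)$.*
- (ii) *Let $v,w\in C(Q)$ satisfy $v^2\le Cz$ and $z+\tau v+\tau^2w\ge cz$ on $Q$, with $c>0$ independent of $\tau$. Then $R_\tau(v+\tau w)\to H(v)+\int w\,dm$.*

*Proof.* Part (i) is Fatou's lemma. For (ii), integration of $l'$ shows that
$$D(z,f)\le Cz^{-q}\min\{f^2/z,\,|f|\}\quad\text{if }z+f\ge cz .$$
Take $f=\tau v+\tau^2w$. Where $|v|\ge\tau|w|$ we have $f^2/z\le C\tau^2$, and elsewhere $|f|\le C\tau^2$. Thus $\tau^{-2}D(z,f)\le Cz^{-q}$, and dominated convergence applies. Finally, $v=0$ on $Q_F$. ∎

## 4. Derivatives of the central path

**4.1. One-sided derivatives.** We compare (3.2) with a model whose nonquadratic part is finite-dimensional and definable in the sense of Appendix A.

**Theorem 4.1.** *Suppose that Assumption 2.1 and (2.3) hold and that $q>d/2-1/2$. Then the central path has a left and a right derivative in $U$ at $\mu_0$.*

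*Proof.* We fix a sign and omit it. By Lemma 3.2 we must show that $h_\tau$ converges.

*Step 1: The model.* Use the charts of Lemma 3.1. Let $T_ih$ be the Taylor polynomial of degree $2k_i-1$ of $(Sh)\circ\Phi_i$ at $0$. Near $0$,
$$|(Sh)\circ\Phi_i-T_ih|\le C\|h\|\,|\xi|^{2k_i}\le C\|h\|\,z_i. \tag{4.1}$$
Put $\rho_i=|\det\Phi_i'(0)|$ and $m_i=m(\{t^i\})$. For a small ball $B_r$ let $Q_r=Q\setminus\bigcup_i\Phi_i(B_r)$, and define
$$M_\tau(h)=\sum_i\Big(\frac{\rho_i}{\tau^2}\int_{B_r}D(z_i,\tau T_ih)\,d\xi+\frac{m_i}\tau(T_ih)(0)\Big)+\frac12\int_{Q_r}l''(z)(Sh)^2\,dt .$$
This functional is convex, lower semicontinuous, nonnegative, and zero at $h=0$. Let $\tilde G_\tau$ be (3.2) with $M_\tau(h)$ in place of $R_\tau(Sh)$. Its minimizer $\tilde h_\tau$ also has norm at most $2\|g\|/\lambda_0$.

*Step 2: For fixed $r$, $\tilde h_\tau$ converges.* Let $P$ be a polynomial of degree less than $2k_i$. The integral $\int_{B_r}D(z_i,\tau P)\,d\xi$ is infinite unless $z_i+\tau P\ge0$ on $B_r$, which is a semialgebraic condition on $(\tau,P)$. The polynomial $z_i+\tau P$ is nonzero, so its zero set is a null set. Under the sign condition the integral is therefore the supremum over $\varepsilon>0$ of the integrals over $B_r\cap\{z_i>\varepsilon,\ z_i+\tau P>\varepsilon\}$. These have bounded power-constructible integrands. By Appendix A, the integral is a definable function of $(\tau,P)$.

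Now $\tilde G_\tau$ is the sum of a strongly convex quadratic functional, independent of $\tau$, and a definable function of $\tau$ and $Th:=(T_ih)_i$. The minimizer of the quadratic functional on $\{Th=P\}$ depends affinely on $P$ in the finite-dimensional space $\operatorname{ran}T$. Hence $\tilde h_\tau$ is a fixed affine function of $P_\tau:=T\tilde h_\tau$, and $P_\tau$ is the unique minimizer of a definable function. Being bounded and definable, $P_\tau$ converges as $\tau\downarrow0$.

*Step 3: Comparison.* Let $0<\theta<1$. We claim that there is $r>0$ such that, for all small $\tau$ and all $\|h\|\le2\|g\|/\lambda_0$,
$$R_\tau((1-\theta)Sh)\le M_\tau(h)+\theta,\qquad M_\tau((1-\theta)h)\le R_\tau(Sh)+\theta. \tag{4.2}$$
Let $f_1,f_2$ be the functions $(Sh)\circ\Phi_i$ and $T_ih$, in either order. Convexity and (4.1) give, for small $\tau$,
$$D(z_i,\tau(1-\theta)f_1)\le(1-\theta)D(z_i,\tau f_2)+\theta D\Big(z_i,\tau\tfrac{1-\theta}\theta(f_1-f_2)\Big)\le(1-\theta)D(z_i,\tau f_2)+C_\theta\tau^2z_i^{1-q}.$$
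Choose $r$ so small that $1-\theta\le|\det\Phi_i'|/\rho_i\le(1-\theta)^{-1}$ on $B_r$, and that the integrable terms $C_\theta z_i^{1-q}$ contribute at most $\theta/2$ in total. The atomic terms of $R_\tau$ and $M_\tau$ agree, and they are nonnegative whenever the right-hand side in (4.2) is finite. On $Q_r$ the function $z$ is bounded away from zero, so $\tau^{-2}D(z,\tau Sh)\to\frac12l''(z)(Sh)^2$ uniformly in $t$ and $h$. This proves (4.2).

With $C$ independent of $\theta$, it follows that
$$G_\tau((1-\theta)\tilde h_\tau)\le\tilde G_\tau(\tilde h_\tau)+C\theta\le\tilde G_\tau((1-\theta)h_\tau)+C\theta\le G_\tau(h_\tau)+2C\theta .$$
Strong convexity yields $\|h_\tau-\tilde h_\tau\|\le C'\sqrt\theta$ for small $\tau$. Since $\theta$ is arbitrary, Step 2 shows that $h_\tau$ is a Cauchy family. ∎

A real function has at most countably many corners. Testing with a countable dense subset of the closed span of the path, we conclude that for $q>d/2-1/2$ the path is differentiable at all but countably many $\mu_0$ that satisfy (2.3).

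**4.2. Two-sided derivatives.** For contact of order at most four we can compute the limit. Suppose that $Q_F=\{t^1,\dots,t^n\}$ and that (3.1) holds with $k_i\le2$. For a state $v$, take derivatives in the chart $\Phi_i$ at $\xi=0$ and put
$$(p_i,a_i)=\begin{cases}(\nabla v,\ 0),&k_i=1,\\(\nabla'v,\ \frac12\partial_d^2v),&k_i=2,\end{cases}\qquad\kappa_i(v)=\frac{|p_i|^2+(a_i)_-^2}4 .$$
Let $V$ be the closed subspace of all $h$ such that $Sh$ vanishes at every $t^i$, and $\partial_dSh$ vanishes at those $t^i$ with $k_i=2$. On $V$ we have $(Sh)^2\le C\|h\|^2z$. Define
$$\Lambda(\kappa)=\inf\Big\{\int w\,dm:\ w\in SU,\ w(t^i)\ge\kappa_i\text{ for all }i\Big\}.$$
The state $S(\breve u-u_0)$ is positive on $Q_F$. Hence the convex nondecreasing function $\Lambda$ is finite and Lipschitz continuous, and strict inequalities give the same infimum.

**Proposition 4.2.** *In this situation let $\sigma\le1/2$. Then $h_\tau^\pm$ converges in $U$ to the minimizer $h^\pm$ over $V$ of*
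$$G^\pm(h)=\frac{\lambda_0}2\|h\|^2\pm\langle g,h\rangle+H(Sh)+\Lambda(\kappa(Sh)).$$

*Proof. Lower bound.* Let $h_\tau^\pm\rightharpoonup h$ along a sequence, and put $v_\tau=Sh^\pm_\tau$ and $v=Sh$. By Lemma 3.3(i), $H(v)<\infty$. Since $2q+2\ge d$, this forces $v(t^i)=0$. If $k_i=2$ and $\partial_dv\ne0$ at $t^i$, the set $\{|\xi'|\le\varepsilon^2,\ \varepsilon\le\xi_d\le2\varepsilon\}$ would contribute at least $c\,\varepsilon^{4\sigma-3}$ to $H(v)$, which is unbounded as $\varepsilon\to0$. Hence $h\in V$.

For $k_i=1$, evaluate $z+\tau v_\tau\ge0$ at $\xi=-\tau p_i/2$. For $k_i=2$, average it over the two points $\big(-\tau p_i/2,\pm\sqrt{\tau(a_i)_-/2}\big)$, so that the terms odd in $\xi_d$ cancel. In both cases Taylor's formula gives
$$0\le\tau v_\tau(t^i)-\tau^2\kappa_i(v)+o(\tau^2).$$
As $v_\tau/\tau$ is a state, $\liminf\tau^{-1}\int v_\tau\,dm\ge\Lambda(\kappa(v))$. Thus
$$\liminf\,\min G_\tau^\pm\ge G^\pm(h)+\frac{\lambda_0}2\liminf\|h_\tau^\pm-h\|^2. \tag{4.3}$$

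*Upper bound.* Let $v=Sh^\pm$, and let $w$ be a state with $w(t^i)>\kappa_i(v)$ for all $i$. Taylor's formula and the Cauchy–Schwarz inequality give $v\ge-(2\sqrt{\kappa_i(v)}+o(1))\sqrt z$ as $t\to t^i$. For some $c>0$ we therefore have, in a fixed neighborhood of $Q_F$,
$$-\tau v\le2\tau\sqrt{(1-c)wz}\le(1-c)z+\tau^2w .$$
Outside this neighborhood, $z+\tau v+\tau^2w\ge cz$ holds for small $\tau$. Lemma 3.3(ii) and minimization over $w$ yield $\limsup\min G_\tau^\pm\le G^\pm(h^\pm)$. Together with (4.3), applied to arbitrary subsequences, this proves the claim. ∎

**Theorem 4.3.** *Suppose that Assumption 2.1 and (2.3) hold and that $q\ge d/2-1/4$. Then the central path is differentiable at $\mu_0$.*

*Proof.* By Lemma 3.1 all $k_i=1$, so $\kappa$ is even. Hence $G^-(-h)=G^+(h)$ and $h^-=-h^+$. Now apply Proposition 4.2 and Lemma 3.2. ∎

**4.3. Higher derivatives.** Near a nondegenerate contact point, the distance to the bound and the mass of the atom can be described by a single variable. This makes the implicit function theorem available again.

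**Lemma 4.4.** *Let $0<\sigma<1$ and $N\in\mathbb N$. Let $f(u,\xi)\in U$ be smooth for $u$ near $u_0$ and $\xi\in\mathbb R^d$, and zero for $|\xi|\ge1$. Then, for small $\psi\ge0$,*
$$\int_{\mathbb R^d}\frac{f(u,\xi)}{(\psi+|\xi|^2)^q}\,d\xi=-\gamma\psi^\sigma f(u,0)+F_0(u,\psi)+\psi^{1+\sigma}F_1(u,\psi),$$
*where $\gamma=\gamma(d,q)>0$ and $F_0,F_1$ are $C^N$ up to $\psi=0$.*

*Proof.* The integral of $f(u,r\vartheta)$ over the sphere $|\vartheta|=1$ is smooth and even in $r$. Write it as $\sum_{n<N}f_n(u)r^{2n}+f_N(u,r)r^{2N}$. The last term contributes a $C^N$ function, because the first $N$ derivatives of $(\psi+r^2)^{-q}r^{2N+d-1}$ in $\psi$ are $O(r^{2\sigma-1})$. For the other terms,
$$\int_0^1\frac{r^{2n+d-1}}{(\psi+r^2)^q}\,dr=\psi^{n+\sigma}\int_0^{\psi^{-1/2}}\frac{r^{2n+d-1}}{(1+r^2)^q}\,dr=\gamma_n\psi^{n+\sigma}+\sum_{k\ge0}\binom{-q}k\frac{\psi^k}{2(n+\sigma-k)} .$$
Here we expanded the integrand for $r\ge2$ and used $\sigma\notin\mathbb Z$. For $n=0$, subtract the value at $\psi=0$, divide by $\psi^\sigma$, and let $\psi\to0$. This gives
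$$\gamma_0=\int_0^\infty\big((1+r^2)^{-q}-r^{-2q}\big)r^{d-1}\,dr<0 .$$
Since $f_0(u)$ is a positive multiple of $f(u,0)$, the claim follows. ∎

**Theorem 4.5.** *Suppose that Assumption 2.1 and (2.3) hold, that $d/2-1/4\le q<d/2$, and that the vectors $S^*\delta_t$, $t\in Q_F$, are linearly independent. Then the central path is of class $C_H^{1/\sigma}$ near $\mu_0$. In particular, it is $C^{3,1}$ there.*

*Proof.* All zeros $t^i$ of $z$ are nondegenerate. The Morse lemma with parameters gives charts $\Phi_i(u,\cdot)$ and functions $\psi_i(u)$, smooth for $u$ near $u_0$, with
$$Z(u)(\Phi_i(u,\xi))=\psi_i(u)+|\xi|^2,\qquad\nabla\psi_i(u)=e(\Phi_i(u,0)).$$
Near $u_0$, feasibility means that all $\psi_i(u)\ge0$.

Localize $S^*Z(u)^{-q}=\int_QZ(u)^{-q}e\,dt$ by smooth cutoffs equal to one near the points $t^i$, and apply Lemma 4.4 with $N>1/\sigma+1$. The leading term at $t^i$ is $-c_i(u)\psi_i(u)^\sigma\nabla\psi_i(u)$, where $c_i(u)=\gamma|\det\partial_\xi\Phi_i(u,0)|>0$.

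Introduce $\zeta\in\mathbb R^n$ and the measure $m(u,\zeta)=\sum_ic_i(u)(\zeta_i)_-\,\delta_{\Phi_i(u,0)}$. Whenever $\psi_i(u)=(\zeta_i)_+^{1/\sigma}$ for all $i$, we obtain
$$-S^*\big(Z(u)^{-q}+m(u,\zeta)\big)=\sum_ic_i(u)\zeta_i\nabla\psi_i(u)-\Psi(u,\zeta)=:\Xi(u,\zeta).$$
Here $\Psi$ is the sum of a smooth function of $u$ and the terms $F_0+\psi^{1+\sigma}F_1$ evaluated at $\psi=(\zeta_i)_+^{1/\sigma}$. Choose $\zeta^0\le0$ with $m(u_0,\zeta^0)=m$. Then $\Xi$ is defined and of class $C_H^{1/\sigma}$ in a full neighborhood of $(u_0,\zeta^0)$, and $\partial_\zeta\Psi(u_0,\zeta^0)=0$. By (2.2), every solution of
$$\lambda(u-u_d)+\Xi(u,\zeta)=0,\qquad\psi_i(u)-(\zeta_i)_+^{1/\sigma}=0\quad(i=1,\dots,n) \tag{4.4}$$
in this neighborhood satisfies $u=u_\lambda$.

With $K:=\partial_u\Xi(u_0,\zeta^0)$, the linearization of (4.4) in $(u,\zeta)$ at the solution $(\lambda_0,u_0,\zeta^0)$ is
$$(h,\eta)\mapsto\Big((\lambda_0+K)h+\sum_ic_i(u_0)\eta_i\,e(t^i),\ \big(\langle e(t^i),h\rangle\big)_i\Big). \tag{4.5}$$
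The set $\{\psi_1=\dots=\psi_n=0\}$ is a manifold with tangent space $V=\{e(t^1),\dots,e(t^n)\}^\perp$ at $u_0$. On it, $\Xi(u,\zeta^0)$ is a subgradient of the convex function $b\circ Z$. Monotonicity of subgradients gives $\langle Kh,h\rangle\ge0$ for $h\in V$.

Consequently (4.5) is invertible. Its second component determines the part of $h$ in $V^\perp$. The projection of the first component onto $V$ determines the rest of $h$, by the Lax–Milgram lemma. The projection onto $V^\perp$ then determines $\eta$. The implicit function theorem in $C_H^{1/\sigma}$ completes the proof. ∎

## 5. Counterexamples

From now on $\sigma>0$, so $d\ge3$. Sections 5.1–5.3 concern problem (2.4), in which we choose only the bound $\underline y$.

**5.1. Construction of bounds.** Let $z\ge0$ be smooth on $Q$ and positive on $\partial Q$, with $z^{-q}\in L_1(Q)$. Let $m\ge0$ be a measure on its zero set. For $\mu_0>0$ set
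$$g=\lambda_0^{-1}S^*(z^{-q}+m),\qquad u_0=u_d+g,\qquad\underline y=Su_0-z. \tag{5.1}$$
By (2.2), $u(\mu_0)=u_0$, and (2.3) holds. If $z$ is analytic, so is $\underline y$. The next lemma will ensure that the path moves in a direction in which it meets the irregularity that we build into $z$.

**Lemma 5.1.** *Let $\hat z$ and $m$ have the above properties. Let $V\subset U$ be a closed subspace on which $\int Sh\,dm=0$, with orthogonal projection $\Pi$. Let $L\ne0$ be a continuous linear functional on $V$ that vanishes on $V\cap\ker S$. Then there is a polynomial $P$ with $\omega:=1+|t'|^2P>0$ on $Q$ such that (5.1) with $z=\omega^{-1/q}\hat z$ has the following property. For every bounded operator $K$ on $V$ that does not depend on $\mu_0$,*
$$L\big((\lambda_0+K)^{-1}\Pi g\big)\ne0\quad\text{for all sufficiently small }\mu_0 .$$

*Proof.* Let $h_L\in V$ represent $L$. Then $L(h_L)>0$, so $Sh_L\neq0$. As $\lambda_0\to\infty$,
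$$\lambda_0^2\,L\big((\lambda_0+K)^{-1}\Pi g\big)\to\langle h_L,S^*(z^{-q}+m)\rangle=\int_Q(1+|t'|^2P)\,\hat z^{-q}\,Sh_L\,dt .$$
If the limit is nonzero for $P=0$, we are done. Otherwise, by the Weierstrass theorem, the nonzero $L_1$-function $|t'|^2\hat z^{-q}Sh_L$ has a nonzero integral against some polynomial. Take a small multiple of that polynomial. ∎

**5.2. Examples with one contact point.**

**Theorem 5.2.** *Let $q\ge1$ and $d/2-1/2\le q<d/2$. For every sufficiently small $\mu_0$ there is an analytic bound $\underline y$ for problem (2.4) such that $Q_F=\{0\}$, $S^*\delta_0\ne0$, and the following hold.*

- (i) *If $q\ge d/2-1/4$, the path is not of class $C_H^r$ near $\mu_0$ for any $r>1/\sigma$.*
- (ii) *If $q<d/2-1/4$, the left and right derivatives of the path at $\mu_0$ exist and differ.*

*Proof.* Since $\cosh t_1$ is a state, $e(0)=S^*\delta_0\neq0$.

(i) Apply Lemma 5.1 with $\hat z=|t|^2$, $m=0$, $V=U$, and $L(h)=(Sh)(0)$. In (4.4) we have $n=1$ and $\zeta(\lambda_0)=0$. The operator $K$ in (4.5) does not depend on $\mu_0$, because $Z(u)=z+S(u-u_0)$. If $\zeta'(\lambda_0)=0$, differentiation of (4.4) gives $g+(\lambda_0+K)u'=0$ and $L(u')=0$. For small $\mu_0$ this contradicts Lemma 5.1.

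Thus $\psi_1(u_\lambda)=\zeta(\lambda)_+^{1/\sigma}$ vanishes on one side of $\lambda_0$ and is comparable to $|\lambda-\lambda_0|^{1/\sigma}$ on the other. A function of class $C_H^r$ that vanishes on one side is $O(|\lambda-\lambda_0|^r)$. Since $\psi_1$ is smooth, (i) follows.

(ii) Take $\hat z=|t'|^2+t_d^4$, for which $\hat z^{-q}$ is integrable because $\sigma>1/4$. Take also
$$m=\delta_0,\qquad V=\{h:(Sh)(0)=\partial_dSh(0)=0\},\qquad L(h)=\tfrac12\partial_d^2Sh(0).$$
The state $\cosh t_d-\cosh t_1$ shows that $L\neq0$ on $V$. Let $z$ be given by Lemma 5.1. The coordinates $\xi=(\omega^{-1/(2q)}t',\omega^{-1/(4q)}t_d)$ give (3.1) with $k_1=2$ and fix the $t_d$-axis pointwise. Since $\Lambda(\kappa)=\kappa$, Proposition 4.2 applies with
$$G^\pm(h)=\tfrac12\langle(\lambda_0+K)h,h\rangle\pm\langle g,h\rangle+\tfrac14\big(L(h)_-\big)^2,$$
where $K\ge0$ is a bounded self-adjoint operator on $V$ that does not depend on $\mu_0$.

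Without the last term the minimizers would be $\pm h^0$, where $h^0=-(\lambda_0+K)^{-1}\Pi g$. For small $\mu_0$ we have $L(h^0)\ne0$. So the derivative of the last term vanishes at exactly one of the points $\pm h^0$. Hence exactly one of the identities $h^+=h^0$ and $h^-=-h^0$ holds, and $h^+\ne-h^-$. ∎

**5.3. An example without one-sided derivatives.** If $\sigma\ge1/2$, then
$$\int_{|t'|\le R}(|t'|^2+\varepsilon)^{-q}\,dt'\le C_R(1+|\ln\varepsilon|)\qquad(\varepsilon>0), \tag{5.2}$$
so $z$ may be flat to infinite order along a line. We will let it vanish on a Cantor set and place small obstacles in the gaps. The obstacles sit at the nodes of positive quadrature rules for $m$ of increasing order. A smooth state then cannot rise at the obstacles without also rising in $m$-mean.

Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set and $m$ its standard self-similar probability measure. We identify $s\in\mathbb R$ with the point $(0,s)$ of the $t_d$-axis. Let $\eta(s)=\exp(-s^{-1/4})$ for $s>0$ and $\eta(s)=0$ otherwise. On each gap $]c,c+3^{-n}[$ of $\mathcal C$ define
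$$\phi(c+3^{-n}s)=\exp(-n^2)\,\eta(s)\,\eta(1-s),\qquad 0<s<1. \tag{5.3}$$
Elsewhere let $\phi(s)=\eta(-s)+\eta(s-1)$. Since $3^{nN}\exp(-n^2)\to0$ for every $N$, the function $\phi$ is smooth, and all its derivatives vanish on its zero set $\mathcal C$. Since $\sum_n(2/3)^nn^4<\infty$, we have $\ln\phi\in L_2(-2,2)$.

**Lemma 5.3.** *For $k\in\mathbb N$ there are numbers $A_k>0$, finitely supported probability measures $m_k$, and functions $\chi_k\in C_c^\infty(]0,1[\setminus\mathcal C)$ with pairwise disjoint supports such that $m_k\to m$ weakly and*

- (i) *$0\le\chi_k\le1$, and $\chi_k=1$ on $\operatorname{supp}m_k$;*
- (ii) *$\|A_k\chi_k\|_{C^k}\le2^{-k}$ and $A_{k+1}\le A_k/(k+1)$;*
- (iii) *$\phi\le A_k^2/k$ on $\operatorname{supp}m_k$;*
- (iv) *$|\int Sh\,d(m-m_k)|\le A_k\|h\|/k$ for all $h\in U$.*

*Proof.* The vector $\int(s,\dots,s^{k+1})\,dm$ lies in the convex hull of $\{(s,\dots,s^{k+1}):s\in\,]0,1[\setminus\mathcal C\}$. Otherwise, separation would give a nonconstant polynomial $P\ge0$ on $[0,1]$ with $\int P\,dm\le0$. This is impossible because $\operatorname{supp}m$ is infinite.

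So there is a positive quadrature rule for $m$, exact up to degree $k+1$, with nodes outside $\mathcal C$. Choose a cutoff in $C_c^\infty(]0,1[\setminus\mathcal C)$, with values in $[0,1]$, that equals one at these nodes.

Copy the rule and the cutoff to each of the $2^n$ intervals of length $\rho=3^{-n}$ in the construction of $\mathcal C$, giving each copy of the rule the mass $2^{-n}$. This defines $m_k$ and $\chi_k$. Put $A_k=\rho^{k+1}$. Scaling, flatness of $\phi$, and Taylor's formula give, with $C_k$ independent of $n$,
$$\|A_k\chi_k\|_{C^k}\le C_k\rho,\qquad\phi\le C_k\rho A_k^2\ \text{ on }\operatorname{supp}m_k,\qquad\Big|\int Sh\,d(m-m_k)\Big|\le C_k\rho A_k\|h\| .$$
The support of $\chi_k$ lies within distance $\rho$ of $\mathcal C$, while the earlier supports have positive distance from $\mathcal C$. Choosing $n=n_k$ successively large enough proves all claims. ∎

**Theorem 5.4.** *Let $1\le q\le d/2-1/2$. For every sufficiently small $\mu_0$ there is a bound $\underline y\in C^\infty(Q)$ for problem (2.4) such that (2.3) holds and $\mu\mapsto j(u(\mu))$ has neither a left nor a right derivative at $\mu_0$. The one-sided difference quotients of $u(\mu)$ at $\mu_0$ do not even converge weakly.*

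*Proof. Step 1: The bound.* Define the smooth functions
$$a=\sum_k(-1)^kA_k\chi_k,\qquad\Gamma=\phi+\sum_kA_k^2\chi_k,\qquad\hat z(t)=|t'|^2+a(t_d)\,t_1+\Gamma(t_d).$$
Since $a^2\le\Gamma$, we have $\hat z\ge\frac12(|t'|^2+\Gamma)$. The zero set of $\hat z$ is $\mathcal C$, and $\hat z^{-q}\in L_1(Q)$ by (5.2).

Let $V$ consist of all $h$ such that $Sh$ vanishes on the $t_d$-axis in $Q$, and let $L(h)=\int\partial_1Sh\,dm$. The state $\sinh t_1$ shows that $L\ne0$ on $V$. Take $z$ from Lemma 5.1 and $\underline y$ from (5.1). Then $z$ is comparable to $\hat z$, and $z=\hat z+O(\hat z^2)$.

On $V$ we have $(Sh)^2\le C\|h\|^2|t'|^2\le C'\|h\|^2z$. Hence
$$G^\pm(h):=\frac{\lambda_0}2\|h\|^2\pm\langle g,h\rangle+H(Sh)+\frac14\int|\nabla'Sh|^2\,dm$$
is a continuous quadratic functional on $V$. Denote its minimizer by $\pm h^0$. By Lemma 5.1, $L(h^0)\neq0$ for small $\mu_0$. Fix such a $\mu_0$ and a sign.

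*Step 2: Between the scales $A_k$.* Let $\tau=\sqrt{A_kA_{k+1}}$ and $\varepsilon_k=\sqrt{A_{k+1}/A_k}$, so that $\varepsilon_k\to0$. We have $\tau A_i\le\varepsilon_kA_i^2$ for $i\le k$ and $\tau A_i\le\varepsilon_k\tau^2$ for $i>k$. Therefore $\tau|a|\le\varepsilon_k(\Gamma+\tau^2)$.

Let $v=\pm Sh^0$ and $p(s)=\nabla'v(0,s)$, so that $v=p(t_d)\cdot t'+O(|t'|^2)$. Completing the square shows that $|t'+(a/2,0,\dots,0)|^2\le\hat z$. Hence, uniformly on $Q$ as $k\to\infty$,
$$\tau|v|\le\tau|p|\sqrt{\hat z}+o(1)\,(z+\tau^2).$$
Let $w$ be a state with $w>|p|^2/4$ on $\mathcal C$. For some $c>0$ we have, in a fixed neighborhood of $\mathcal C$, $w>c$ and
$$\tau|p|\sqrt{\hat z}\le2\tau\sqrt{(1-2c)(w-c)z}\le(1-2c)z+(w-c)\tau^2 .$$
Thus $z+\tau v+\tau^2w\ge cz$ in this neighborhood for large $k$. The same holds on the rest of $Q$, where $z$ is bounded away from zero. So Lemma 3.3(ii) applies.

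The states $\exp(\beta t_d+\sqrt{1-\beta^2}\,t_1)$, $|\beta|\le1$, restrict to $\exp(\beta s)$ on the axis. These restrictions span a dense subspace of $C[0,1]$. We may therefore take $\int w\,dm$ arbitrarily close to $\frac14\int|p|^2\,dm$, and obtain
$$\limsup\,\min G^\pm_\tau\le G^\pm(\pm h^0)\qquad\text{along }\tau=\sqrt{A_kA_{k+1}}. \tag{5.4}$$

*Step 3: At the scales $A_k$.* Let $\theta=|L(h^0)|/4$, and let $\epsilon\in\{-1,1\}$ be the sign of $L(\pm h^0)$. Consider $\tau=A_k/\theta$ for those $k$ with $(-1)^k=\epsilon$. Pass to a subsequence with $h^\pm_\tau\rightharpoonup h$, and now put $v_\tau=Sh_\tau^\pm$, $v=Sh$, and $p(s)=\nabla'v(0,s)$.

Since $R_\tau(v_\tau)$ is bounded, $v_\tau\ge0$ on $\mathcal C$ and $\int v_\tau\,dm=O(\tau)$. So $v=0$ on $\mathcal C$, and analyticity gives $h\in V$.

Evaluate $z+\tau v_\tau\ge0$ at the point $(-\tau p(s)/2,s)$. By Lemma 5.3(i) and (iii), uniformly in $s$,
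$$\frac{v_\tau(0,s)}\tau\ge\frac{|p(s)|^2}4-o(1)+\begin{cases}0,&s\in\mathcal C,\\ \epsilon\theta p_1(s)/2-\theta^2,&s\in\operatorname{supp}m_k.\end{cases}$$
Integrate the first inequality against $m$ and the second against $m_k$. By Lemma 5.3(iv), $\tau^{-1}\int v_\tau\,d(m-m_k)\to0$. Since $m_k\to m$ weakly, we conclude that
$$\liminf\frac1\tau\int v_\tau\,dm\ge\frac14\int|p|^2\,dm+\Big(\frac{\epsilon\theta}2L(h)-\theta^2\Big)_+ .$$
With Lemma 3.3(i) this gives
$$\liminf\,\min G_\tau^\pm\ge G^\pm(h)+\Big(\frac{\epsilon\theta}2L(h)-\theta^2\Big)_+>G^\pm(\pm h^0). \tag{5.5}$$
The last inequality is strict because either $h$ differs from the minimizer of $G^\pm$, or the additional term equals $\theta^2$.

By (5.4) and (5.5), $\min G^\pm_\tau$ does not converge. Lemma 3.2 gives the claim on $j$. The last assertion follows from $j(u_\lambda)-j(u_0)=\langle g,u_\lambda-u_0\rangle+O(|\lambda-\lambda_0|^2)$. ∎

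**5.4. Uncountably many irregular parameters.** So far the bound has depended on $\mu_0$. With finitely many control parameters, as in the example of [14, section 7.1], a single problem can be irregular arbitrarily close to $\mu=0$. Keep $Q=\{|t|\le2\}$ and let
$$U=\mathbb R^2,\qquad Su=u_2-u_1t_1,\qquad j(u)=\tfrac12u_1^2+\tfrac12(u_2+1)^2. \tag{5.6}$$
This is the Laplace equation with two-parameter Dirichlet data.

**Theorem 5.5.** *Let $1\le q\le d/2-1/2$. There is a bound $\underline y\in C^\infty(Q)$ for (5.6) such that (2.3) holds for all small barrier parameters, and every interval $]0,\varepsilon[$ contains uncountably many $\mu$ at which the central path has neither a left nor a right derivative.*

*Proof.* Let $\tilde\phi=2\phi$ on the gaps of length $3^{-n}$ with $n$ even, and $\tilde\phi=\phi$ elsewhere. The functions $f(s)=\int_0^s\phi$ and $\tilde f(s)=\int_0^s\tilde\phi$ are smooth and strictly increasing. Start with the bound
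$$\underline y(t)=-(t_1-f(t_d))^2-\sum_{i=2}^{d-1}t_i^2-\int_0^{t_d}\tilde ff'\,ds .$$
For small $r\ge0$ put
$$u_1=\tilde f(r),\qquad u_2=\frac{u_1^2}4+\int_0^rf\tilde f'\,ds,\qquad X=f(r)+\frac{u_1}2 .$$
We regard $r$, $u_2$, and $X$ as functions of $u_1$. Then $du_2/du_1=X$, and the difference quotients of $X$ lie in $[1,3/2]$. Completing the square gives
$$z_r:=Z(u)=\Big(t_1-f(t_d)-\frac{u_1}2\Big)^2+\sum_{i=2}^{d-1}t_i^2+\int_r^{t_d}\big(\tilde f-\tilde f(r)\big)f'\,ds .$$
The last integral is at least $\frac12(f(t_d)-f(r))^2$. Hence $z_r$ vanishes only at $(X,0,\dots,0,r)$, and $(X-t_1)^2\le Cz_r$. Jensen's inequality gives
$$\ln\frac{f(s)-f(r)}{s-r}\ge-\|\ln\phi\|_{L_2(-2,2)}\,|s-r|^{-1/2}.$$
By (5.2), $\int_Qz_r^{-q}\,dt$ is therefore bounded uniformly in $r$.

Let $I(u_1)=\int_Qz_r^{-q}(X-t_1)\,dt$. We replace $\underline y$ by $(1-\beta)\underline y$, where $\beta\in C_c^\infty(\{t_1<0\})$ and $0\le\beta<1$. If $\beta$ is close enough to one on a ball in $Q$, then $I(0)>0$. For small $r$, the modified $z_r$ is bounded away from zero on $Q\cap\operatorname{supp}\beta$ and unchanged elsewhere, so the properties just listed persist.

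Since $\partial z_r/\partial u_1=X-t_1$, the integrand of $I$ is, for almost every $t$, Lipschitz in $u_1$ with derivative bounded by $Cz_r^{-q}$. By Fubini's theorem, $I$ is Lipschitz continuous.

If $m_0$ denotes the mass at the contact point, (2.2) reads
$$\lambda u_1=-\int_Qt_1z_r^{-q}\,dt-m_0X,\qquad\lambda(1+u_2)=\int_Qz_r^{-q}\,dt+m_0 .$$
Eliminating $m_0$ gives
$$\mu^q=\Theta(u_1):=\frac{u_1+(1+u_2)X}{I(u_1)} .$$
For small $u_1>0$ this defines a small $\mu>0$, and the second equation then yields $m_0>0$. So $u=u(\mu)$. On $[0,\delta]$ the difference quotients of $\Theta$ satisfy
$$\frac{\Delta\Theta}{\Delta u_1}=\frac1{I(0)}\Big(\frac32+\frac{\Delta f}{\Delta\tilde f}\Big)+O(\delta). \tag{5.7}$$
For small $\delta$, $\Theta$ is thus increasing and bi-Lipschitz, with $\Theta(0)=0$. Hence $u_1(\mu)=\Theta^{-1}(\mu^q)$ for all small $\mu$.

Let $r\in\mathcal C$ have $n$th ternary digit $0$, and let $r'$ be the right endpoint of the next gap of length $3^{-n}$. By (5.3), the smaller gaps in $[r,r']$ contribute only a fraction $O(\exp(-2n))$ of $\int_r^{r'}\phi$. On $[r,r']$ the quotient $\Delta f/\Delta\tilde f$ is therefore $1/2+o(1)$ for even $n$ and $1+o(1)$ for odd $n$. The digit $2$ gives the same result to the left of $r$.

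Suppose that each of the digits $0$ and $2$ of $r$ occurs infinitely often at even positions and at odd positions. For small $\delta$, (5.7) then shows that $\Theta$ has no one-sided derivative at $\tilde f(r)$. The same holds for $\Theta^{-1}$ at the image point. Every neighborhood of $0$ contains uncountably many such $r$. ∎

## 6. Conclusion and outlook

Under Assumption 2.1 and (2.3), Lipschitz continuity of the central path improves to one-sided differentiability exactly for $q>d/2-1/2$, and to differentiability exactly for $q\ge d/2-1/4$. A measure in the barrier subdifferential is therefore compatible with a rather smooth path. What matters is how degenerate a contact the barrier permits. In three dimensions the logarithmic barrier lies exactly at the end of the worst regime.

Our examples are worst cases, and we do not claim that they are generic. The positive results do not cover distributed controls acting inside $Q$, control constraints, or contact on $\partial Q$. The corresponding thresholds in those settings remain to be determined.

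## Appendix A. Definable functions

*Definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$; see [7]. The definable sets include the semialgebraic sets and are closed under first order formulas. In particular, suprema and unique minimizers of definable families are definable. A bounded definable function on $]0,\varepsilon[$ has a limit at $0$.

A function is *power-constructible* if it belongs to the real algebra generated by the real powers and the logarithms of positive globally subanalytic functions. Such functions are definable [6, Remark 2.3]. We use the following theorem of Cluckers, Comte, Rolin, and Servi [6, Theorem 2.4]. If $X$ is globally subanalytic and $f$ is power-constructible on $X\times\mathbb R^d$, then there is a power-constructible $F$ on $X$ with $F(x)=\int_{\mathbb R^d}f(x,\xi)\,d\xi$ whenever $f(x,\cdot)$ is integrable.
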